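# The Errors of Gaussian Moment Matching: a Converse to Second-Order Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which errors layer-by-layer Gaussian moment matching can make. For smooth activations, Kuang and Lin proved that the error is of second order in the input covariance $\Sigma$. We identify the structure of its leading term and prove a converse. Any error with this structure, and with arbitrary continuous behavior away from $\Sigma=0$, is reproduced to within $\delta\|\Sigma\|^2$ by networks of the same depth that approximate a prescribed function. The classification yields a new guarantee: up to third-order terms, moment matching through $L$ hidden layers understates the covariance by a factor of at most $L$, and this factor is sharp.

For sine networks, we also classify the errors of all *exact* implementations of a given function. One tensor in the leading term depends only on that function. As a result, there is a two-neuron network such that no equivalent sine network, of any width or depth, is better than second-order accurate. We find the optimal constant.

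## 1 Introduction

How much does the output of moment matching reveal about the function that a network computes? Moment matching replaces each hidden layer by the Gaussian with the same mean and covariance. Kuang and Lin [1] give closed forms for this step for five activations, including residual connections. For probit, GeLU and sine, they prove that an input covariance of size $t$ produces an error $O(t^2)$ in a smooth probability metric [1, Theorem 4.3]. Their experiments show good accuracy well outside this regime.

This leaves two questions:

1. Does a stronger guarantee hold for all networks, at small or large variance?
2. Can the order be improved by implementing the same function differently?

The second question arises because residual layers allow a computation to be moved from one layer to another. Doing so preserves the function and changes the matched moments.

**Contribution.** We answer the first question by classifying the possible errors at every depth, uniformly on compact sets of Gaussian inputs and up to an arbitrarily small multiple of $\|\Sigma\|^2$. We answer the second, negatively, for sine networks, by a corresponding classification of exact implementations.

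| Networks | Laws obeyed by the error | Reference |
|---|---|---|
| one hidden layer | the moments are exact | [1] |
| any depth | $O(\Vert\Sigma\Vert^2)$ | [1] |
| two hidden layers | leading term (1) with (C1), (C2), **and no others** | Theorems 4.1, 4.2 |
| $L\ge3$ hidden layers | leading term (1) with (C1), **and no others** | Theorems 4.1, 4.2 |
| sine networks computing a given function | (1) with (C1) and a fixed $T$, **and no others** | Theorems 4.3, 4.4 |

*Table 1: Constraints on the error in mean and covariance for smooth activations, at the resolution $\delta\|\Sigma\|^2$.*

**Related work.** The closest negative result is [1, Example 4], a Heaviside network that computes zero but has nonzero matched variance. It concerns one input distribution and an activation outside the accuracy theorem. Wright et al. [2] compute layer covariances by a series, and Wu et al. [3] obtain higher accuracy on wide random networks by tracking more cumulants. Macdonald and Wäldchen [4] show that only severely restricted parametric families are preserved by ReLU layers. None of these works describes the set of possible errors.

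There are analogous expressiveness results in other settings. Foong et al. [5] prove that mean-field Bayesian networks with two hidden layers have universal predictive means and variances. Baader et al. [6] approximate any continuous function by a network on which interval propagation is nearly tight. Changing a diagnostic while preserving the function is the idea behind Dinh et al. [7]. Here the function and the matched moments are prescribed together, all the way down to $\Sigma=0$, where they constrain each other. Our use of complex analysis to compare implementations is in the spirit of Fefferman [8] and Henson and Rubel [9].

**Roadmap.** §2 states the problem, and §3 shows the mechanisms in examples. §4 gives the classification and §5 its consequences. §6 discusses limitations, and §7 treats ReLU and Heaviside networks. The remaining proofs are in the appendices.

## 2 The error of moment matching

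Norms are Euclidean or Frobenius. Let $\mathcal G_n=\{\theta=(\mu,\Sigma):\mu\in\mathbb R^n,\ \Sigma\succeq0\}$, with $\|\theta\|=|\mu|+\|\Sigma\|$, and let $X\sim\mathcal N(\mu,\Sigma)$. As in [1], $\mathrm N\,U$ is a Gaussian with the mean and covariance of $U$. For a map $g$, write
$$\mathcal M_g(\theta)=(\mathbb E g(X),\operatorname{Cov}g(X)).$$

A map is *tame* if it is smooth and each of its derivatives grows at most polynomially. We write $g_\nu\to g$ in $C^r_{\rm pol}$ if the derivatives of orders $0,\dots,r$ converge locally uniformly and are bounded by a common polynomial.

**Definition 2.1.** A *chain* of length $L$ is a list $\mathbf g=(g^1,\dots,g^L)$ of composable tame maps. Put $f^0=\mathrm{id}$ and $f^k=g^k\circ f^{k-1}$. The chain *computes* $f=f^L:\mathbb R^n\to\mathbb R^d$. Moment matching sets $Y^0=X$, $Y^k=\mathrm N\,g^k(Y^{k-1})$ and $Y_{\rm ana}=Y^L$. Its output parameters and its error are
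$$\mathcal M_{\mathbf g}=\mathcal M_{g^L}\circ\dots\circ\mathcal M_{g^1},\qquad \mathcal E_{\mathbf g}=\mathcal M_{\mathbf g}-\mathcal M_f .$$

A *network with $L$ hidden layers* consists of $L$ maps $v\mapsto\sigma(Av+b)+Cv+b'$ and an affine readout, which we merge into the last map. It is *feedforward* if every $C$ is zero. Unless stated otherwise, $\sigma$ is any one of probit, GeLU and sine, so networks are chains.

**Definition 2.2.** Fix a tame $f$ and a compact set $\Theta\subset\mathcal G_n$. A *target* is a continuous map $\Psi:\Theta\to\mathcal G_d$. Networks $\mathbf g_\nu$, computing functions $f_\nu$, *attain* $(f,\Psi)$ if $f_\nu\to f$ in $C^4_{\rm pol}$ and, for some $\delta_\nu\to0$,
$$\|\mathcal E_{\mathbf g_\nu}-(\Psi-\mathcal M_f)\|\le\delta_\nu\|\Sigma\|^2\quad\text{on }\Theta .$$

This implies $\mathcal M_{\mathbf g_\nu}\to\Psi$ uniformly. It also requires convergence of the error at its own scale near $\Sigma=0$.

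**Problem 1.** Which pairs $(f,\Psi)$ are attained by networks with $L$ hidden layers? Which are attained by networks that compute $f$ exactly?

### 2.1 Coefficients

The answer involves the following $\mathbb R^d$-valued *coefficients*, each smooth in $\mu$:

- symmetric bilinear maps $H_1,\dots,H_L$ on $\mathbb R^n$;
- a trilinear map $T[u,v;w]$, symmetric in $u,v$;
- a quadratic form $R[\Sigma]$ in the entries of $\Sigma$.

If $H$ has component matrices $H^1,\dots,H^d$, define a $d\times d$ matrix $\langle H\rangle_\Sigma$ and a $d\times n$ matrix $T_\Sigma$ by
$$(\langle H\rangle_\Sigma)_{ij}=\operatorname{tr}(H^i\Sigma H^j\Sigma),\qquad T_\Sigma u=\sum_{a,b}\Sigma_{ab}T[u,e_a;e_b].$$
With all fields evaluated at $\mu$, the associated *leading term* is
$$\mathcal Q(\theta)=\Big(R[\Sigma],\ \ \tfrac12\sum_{k=1}^L\langle H_k\rangle_\Sigma-\tfrac12\langle D^2f\rangle_\Sigma-Df\,\Sigma\,T_\Sigma^\top-T_\Sigma\,\Sigma\,Df^\top\Big).\tag{1}$$
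We use two conditions:

- **(C1)** $H_1+\dots+H_L=D^2f$.
- **(C2)** If $L=2$, then $\partial_wH_1[u,v]-T[u,v;w]$ is symmetric in $u,v,w$.

**Definition 2.3.** The pair $(f,\Psi)$ *has coefficients* $(H_1,\dots,H_L,T,R)$ if (C1) holds and $\Psi-\mathcal M_f=\mathcal Q+o(\|\Sigma\|^2)$ uniformly on $\Theta$ as $\Sigma\to0$, with equality at $\Sigma=0$. It is *$L$-admissible* if it has coefficients that also satisfy (C2).

If $\Theta$ contains no point with $\Sigma=0$, the expansion imposes no restriction.

## 3 Explicit examples

**Example 1 (a ghost neuron).** Carry $x\in\mathbb R$ along a skip connection. Compute $z=\sigma(x)$ in the first layer and $G=z-\sigma(x)$ in the second. Then $G\equiv0$.

Let $v$ be the residual variance in the linear regression of $\sigma(X)$ on $X$. Moment matching replaces that residual in $z$ by a Gaussian independent of $X$, so it reports $G\sim\mathcal N(0,2v)$. We call the difference of two such copies a *ghost*.

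**Example 2 (overconfidence by a factor $L$).** Let $X\sim\mathcal N(0,t)$. Carry $x$ through $L$ sine layers, each of which adds $\cos x$ to an accumulator. The true output variance is $L^2\operatorname{Var}\cos X$. Since $\cos X$ is uncorrelated with $X$, the matched accumulator is independent of $X$ at every layer. The reported variance is therefore $L\operatorname{Var}\cos X$.

**Example 3 (reading the input parameters).** Let $\psi(x)=(1,x)\in\mathbb R^{n+1}$, and define the unit vector
$$w_N(x)=N^{-1/2}\big(\cos (j|x|^2),\ \sin (j|x|^2)\big)_{j=1}^N .$$
The chain $x\mapsto Z=\psi(x)w_N(x)^\top\mapsto ZZ^\top$ computes $\psi(x)\psi(x)^\top$ for every $N$. If $\Sigma\ne0$, its matched output converges as $N\to\infty$ to the *constant* $\mathbb E\,\psi(X)\psi(X)^\top$ (Lemma C.2). Under moment matching, the second map thus has access to $\mu$ and $\Sigma$ themselves.

**Example 4 (an error that cannot be removed).** Consider the two-neuron residual sine network
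$$g^1(x)=x+1-\cos x,\qquad g^2(y)=y-1+\cos y,\qquad X\sim\mathcal N(0,t).$$
Moment matching overstates its variance by $3t^2+O(t^3)$. We show in §5.2 that every sine network computing the same function overstates it by at least $2t^2-O(t^3)$, and that the constant $2$ is optimal.

## 4 Classification of the errors

For a chain, let $J_k=Df^k(\mu)$. Let $B_k$ be the derivative of $g^L\circ\dots\circ g^{k+1}$ at $f^k(\mu)$, with $B_L=I$. Evaluating $D^2g^k$ at $f^{k-1}(\mu)$, set
$$\begin{aligned}H_k[u,v]&=B_kD^2g^k[J_{k-1}u,\,J_{k-1}v],\\ T[u,v;w]&=\sum_{k=1}^LB_kD^2g^k\big[D^2f^{k-1}[u,v],\,J_{k-1}w\big].\end{aligned}\tag{2}$$
Thus $H_k$ is the part of the Hessian created in layer $k$, while $T$ records the interaction between curvatures in different layers.

**Theorem 4.1 (Necessity).** *Every chain of length $L$ satisfies $\mathcal E_{\mathbf g}=\mathcal Q+O(\|\Sigma\|^3)$ uniformly on compact sets, with the coefficients (2) and some $R$. These coefficients satisfy (C1) and (C2). Moreover, on each compact set there is a constant $C$, depending on the chain, such that*
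$$\operatorname{Cov}f(X)\preceq L\operatorname{Cov}Y_{\rm ana}+C\|\Sigma\|^3I.\tag{3}$$

Inequality (3) does not follow from second-order accuracy. At a nondegenerate critical point, the variance is itself of second order, and linearization reports zero. Example 2 shows that the factor $L$ is sharp.

**Theorem 4.2 (Converse).** *Let $L\ge2$. Every $L$-admissible pair $(f,\Psi)$ is attained by feedforward networks with $L$ hidden layers.*

The pairs produced by networks of depth $L$ therefore form a dense subset of the $L$-admissible pairs, in the sense of Definition 2.2.

The proof, in Appendix C, first sets the leading term by adding chains that compute zero. It then uses Example 3 to set the output away from $\Sigma=0$. A gate keeps this second modification from changing the function or disturbing the small-variance regime.

We next require the function to be preserved exactly.

**Theorem 4.3 (Freedom of exact implementations).** *Let $L\ge2$. Let $f$ be computed by a network with at most $L$ hidden layers, and let $T$ be that network's tensor (2). Suppose $(f,\Psi)$ has coefficients $(H_1,\dots,H_L,T,R)$, with this $T$ and with any $R$ and any $H_k$ satisfying (C1). Then $(f,\Psi)$ is attained by residual networks with $L+1$ hidden layers, each of which equals $f$ on all of $\mathbb R^n$.*

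**Theorem 4.4 (Rigidity).** *Two sine networks that compute the same function have the same tensor $T$, whatever their widths and depths.*

By Theorems 4.1 and 4.4, every exact sine implementation of $f$ has an error of the kind allowed in Theorem 4.3 for some $L$. This classifies the errors of exact sine implementations of unrestricted depth.

## 5 Applications

### 5.1 Isotropic noise

For scalar outputs and isotropic noise, the tensors can be eliminated from the answer.

**Corollary 5.1.** *Let $K$ be a closed ball, let $t_0>0$, and let $\Theta=\{(\mu,tI):\mu\in K,\ 0\le t\le t_0\}$. Let $f$ be a tame scalar function whose critical points in $K$ are nondegenerate and interior. Write $(m_f,S_f)$ for its true output mean and variance. Let $m$ and $S\ge0$ be smooth functions of $(\mu,t)$.*

*For $L\ge2$, the pair $(f,(m,S))$ is attained by networks with $L$ hidden layers if and only if*

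*(a) $m-m_f=O(t^2)$ and $S-S_f=O(t^2)$ on $K$, and*

*(b) $\lim_{t\to0}S/S_f\ge1/L$ at every critical point of $f$ in $K$.*

The proof is in Appendix E. Condition (a) is the second-order accuracy of Kuang and Lin, stated for moments. In this setting their guarantee can be strengthened by exactly one inequality. If $f$ has no critical point in $K$, then (a) is the only constraint, already at two hidden layers.

### 5.2 The best constant over all implementations

**Corollary 5.2.** *Let $f$ be computed by a scalar sine network with tensor $T$. Fix $\mu$ and a covariance $\Sigma_0\ne0$, and put*
$$c_*=-\tfrac12\langle D^2f\rangle_{\Sigma_0}-2\,Df\,\Sigma_0T_{\Sigma_0}^\top .$$
*As $\mathbf g$ ranges over all sine networks computing $f$, the limit $\lim_{t\to0}t^{-2}\mathcal E_{\mathbf g}(\mu,t\Sigma_0)$ ranges over a dense subset of $\mathbb R\times[c_*,\infty)$.*

*Proof.* By Theorems 4.1 and 4.4, the variance component is $c_*+\frac12\sum_k\langle H_k\rangle_{\Sigma_0}\ge c_*$.

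Conversely, take $L\ge3$, any $R$, and
$$H_k=D^2f/L+\epsilon_k\beta I,\qquad(\epsilon_1,\dots,\epsilon_L)=(1,-1,0,\dots,0).\tag{4}$$
The variance component is then $c_*+\langle D^2f\rangle_{\Sigma_0}/(2L)+\beta^2\|\Sigma_0\|^2$. As $L$ and $\beta$ vary, this takes every value above $c_*$. Lemma C.1 provides a chain with these coefficients. Use its matched moments on $\{(\mu,t\Sigma_0):0\le t\le1\}$ as the target in Theorem 4.3. ∎

In Example 4, $Df=1$, $H_1=1$, $H_2=-1$ and $T=-1$ at the origin. Hence the given network has constant $3$, and $c_*=2$.

This also gives a lower bound in the metric $d_4$ of [1], whose test functions have derivatives of orders one to four bounded by $1$. Use the test function $\cos(y-\mathbb Ef(X))$. About $\mathbb Ef(X)$, both $f(X)$ and $Y_{\rm ana}$ have fourth moment $3t^2+o(t^2)$ and sixth moment $O(t^3)$. Expanding the cosine gives, for every exact sine implementation,
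$$d_4(f(X),Y_{\rm ana})\ge t^2-o(t^2).$$

### 5.3 Robustness estimates and training losses

Fix a noise covariance $\Sigma\ne0$, a compact set of means, and a network computing $f$. Theorem 4.3 then applies to every target. Taking $\Psi=\mathcal M_f$ gives equivalent networks on which moment matching is arbitrarily accurate, however large the noise. Taking $\Psi=(f(\mu),0)$ gives equivalent networks on which it reports that the noise has almost no effect.

Likewise, consider data $(\mu_i,y_i)$ with distinct $\mu_i$. The matched squared loss $\sum_i\mathbb E|Y_{\rm ana}(\mu_i,\Sigma)-y_i|^2$ can be driven to zero while the function remains any given $f$. Without restrictions on the implementation, a small matched loss implies nothing about the true loss.

## 6 Limitations

We do not bound the widths or weights in Theorems 4.2 and 4.3. Bounds on weight norms restrict the error through the constants in [1], and our results make no claim about typical random or trained networks. The classification does not describe relations at scales finer than $\|\Sigma\|^2$. Rigidity is proved only for sine, and we leave it open for probit and GeLU.

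## 7 Extensions

ReLU and Heaviside networks need not satisfy Theorem 4.1. The freedom at nonzero variance still holds for them.

**Theorem 7.1.** *Let $f$ be computed by a ReLU or Heaviside network with at most $L$ hidden layers, where $L\ge2$. Let $\Theta$ be compact with $\Sigma\succ0$ throughout, let $\Psi$ be any target, and let $\delta>0$. Some residual network $\mathbf g$ with the same activation and $L+1$ hidden layers equals $f$ everywhere and satisfies $\|\mathcal M_{\mathbf g}-\Psi\|\le\delta$ on $\Theta$.*

*Proof.* Apply Lemma C.3 to the zero chain of length two. Its hypothesis is vacuous on $\Theta$. Lemmas A.1 and A.3, with $r=0$, then give a network with two hidden layers whose matched moments are within $\delta/2$ of $\Psi$.

For $L$ layers, run three branches in parallel: this network, with output $V$; the given network, with output $y$; and the ghost $G$ of Example 1, applied to $x_1$. In the last layer, output
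$$y+\beta(V-y)-\beta(V-y+\kappa G\mathbf 1),$$
where $\beta$ acts coordinatewise. On true inputs $G=0$, so this equals $f$ for every $\beta$ and $\kappa$.

Under moment matching, $(y,V,G)$ is Gaussian with moments bounded on $\Theta$. The variance of $G$ is continuous and positive, hence bounded below on $\Theta$. Choose $\beta\in C_c^\infty$ with $|\beta(s)|\le|s|$ and with $\beta(s)=s$ on a large interval. Then $y+\beta(V-y)$ is uniformly close to $V$ in $L^2$.

As $\kappa\to\infty$, each coordinate of $V-y+\kappa G\mathbf 1$ is Gaussian with variance tending uniformly to infinity. The last term therefore tends to zero in $L^2$. Fix a large $\kappa$, and replace both occurrences of $\beta$ by the same approximant from Lemma A.3. ∎

## 8 Novelty and significance

The accuracy theorem of [1] bounds the error of moment matching from above. The results here describe the set of errors itself. They give a sharp limit on overconfidence at each depth, and they show that no guarantee at fixed nonzero variance can depend on the computed function alone. For sine networks, they identify the part of the error that no change of implementation can remove.

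## References

1. S. Kuang and X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.
2. O. Wright, Y. Nakahira and J. M. F. Moura. An analytic solution to covariance propagation in neural networks. arXiv:2403.16163, 2024.
3. W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
4. J. Macdonald and S. Wäldchen. A complete characterisation of ReLU-invariant distributions. arXiv:2112.06532, 2021.
5. A. Foong, D. Burt, Y. Li and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. NeurIPS, 2020.
6. M. Baader, M. Mirman and M. Vechev. Universal approximation with certified networks. ICLR, 2020.
7. L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
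8. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
9. C. W. Henson and L. A. Rubel. Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. *Trans. Amer. Math. Soc.* 282, 1984.
10. K. Hornik, M. Stinchcombe and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3, 1990.
11. E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.
12. C.-C. Yang and H.-X. Yi. *Uniqueness Theory of Meromorphic Functions.* Kluwer, 2003.

# Supplementary Material

## A Preliminaries

Write $O_j$ for $O(\|\Sigma\|^j)$, uniformly on compact subsets of $\mathcal G_n$. Put $\xi=X-\mu$ and $\Delta_\Sigma=\sum_{a,b}\Sigma_{ab}\partial_a\partial_b$.

Two facts are used throughout.

- Affine maps commute with $\mathrm N$ and can be absorbed into the next layer. A chain of $L$ maps $W\sigma(Av+b)+Cv+b'$ is therefore a network with $L$ hidden layers and the same matched moments. It is feedforward if every $C$ is zero.
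- Appending coordinates that do not feed into the old ones leaves the matched law of the old ones unchanged. In particular, a carried copy of the input retains the law of $X$.

**Lemma A.1.** *For tame $g$, the map $\mathcal M_g$ is smooth up to the boundary of $\mathcal G_n$. If the maps of $\mathbf g_\nu$ converge to those of a chain $\mathbf g$ in $C^{2r}_{\rm pol}$, then $\mathcal M_{\mathbf g_\nu}\to\mathcal M_{\mathbf g}$ in $C^r$ on compact sets. For $r=0$, the approximants need only be measurable.*

*Proof.* For $\Sigma\succ0$, the heat equation gives Price's identities
$$\partial_{\mu_a}\mathbb Eh(X)=\mathbb E\,\partial_ah(X),\qquad D_\Sigma\,\mathbb Eh(X)[\Gamma]=\tfrac12\mathbb E\,\Delta_\Gamma h(X).$$
The right sides and their iterates are continuous on all of $\mathcal G_n$. By convexity and continuity, Taylor's formula holds between any two points of $\mathcal G_n$. The chain rule thus applies even when intermediate covariances are singular.

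Take for $h$ the components of $g$ and their pairwise products. Derivatives of order $r$ in $\theta$ involve at most $2r$ derivatives of $h$. Their expectations converge uniformly on compact sets, because the common polynomial bound controls the Gaussian tails. Now compose the maps $\mathcal M_{g^k_\nu}$. ∎

**Lemma A.2.** *For tame $g$,*
$$\begin{aligned}\mathbb Eg(X)&=g(\mu)+\tfrac12\Delta_\Sigma g(\mu)+O_2,\\ \operatorname{Cov}g(X)&=(\mathbb EDg(X))\,\Sigma\,(\mathbb EDg(X))^\top+\tfrac12\langle D^2g(\mu)\rangle_\Sigma+O_3 .\end{aligned}$$

*Proof.* The first formula follows from Price's identities. By Stein's identity, $\rho=g(X)-\mathbb Eg(X)-(\mathbb EDg(X))\xi$ is uncorrelated with $\xi$. Taylor's formula gives
$$\rho=\tfrac12\big(D^2g(\mu)[\xi,\xi]-\Delta_\Sigma g(\mu)\big)+O_{3/2}\quad\text{in }L^2 .$$
This proves the second formula with remainder $O_{5/2}$. That remainder is smooth in $\theta$, so it is $O_3$. ∎

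We record the quadratic case exactly. If $p(x)=\frac12x^\top Px$ with $P$ symmetric, and $(X,z)=\mathrm N(X,p(X))$, then
$$z-p(X)=\omega-\tfrac12\big(\xi^\top P\xi-\operatorname{tr}P\Sigma\big).\tag{5}$$
Here $\omega$ is a centered Gaussian independent of $X$. Each of the two terms has variance $\frac12\operatorname{tr}(P\Sigma P\Sigma)$.

The next lemma is a weighted form of classical universal approximation [10].

**Lemma A.3.** *Every tame $g$ is a $C^r_{\rm pol}$ limit of maps $W\sigma(Ax+b)+b'$. This holds for every $r$ for probit, GeLU and sine, and for $r=0$ for ReLU and Heaviside.*

*Proof.* It suffices to approximate in the norm $\max_{|\alpha|\le r}\sup_x(1+|x|)^{-q}|D^\alpha h(x)|$, where $q\ge1$ exceeds the growth exponents of these derivatives of $g$.

In this norm, $g$ is the limit of its smooth cutoffs. A smooth compactly supported function is the limit of its periodizations as the period grows. Each periodization is the limit of its Fourier sums. This settles sine. For the other activations, it reduces the claim to sinusoids of one variable and, after another cutoff, to $h\in C_c^\infty(\mathbb R)$.

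For ReLU and Heaviside, use piecewise linear or piecewise constant interpolation. The first difference of probit and the second difference of GeLU are Schwartz functions with nonzero integral. Normalize and rescale them to an approximate identity. Convolutions with $h$ then converge to $h$ uniformly with $r$ derivatives, and Riemann sums converge to each convolution in the same sense. ∎

**Lemma A.4.** *Let $h$ be tame. Let $(X,Y)$ be jointly Gaussian with parameters in a bounded set and with $\|\operatorname{Cov}X\|\ge\eta>0$. Then, uniformly in these parameters,*
$$|\mathbb E\,h(X,Y)e^{is|X|^2}|\le C(1+|s|)^{-1/2}\qquad(s\in\mathbb R).$$

*Proof.* Let $u$ be the standardized top principal component of $X$. Write $(X,Y)=(X',Y')+u(v_1,v_2)$ with $(X',Y')$ independent of $u$. The vectors $v_1,v_2$ are bounded, and $|v_1|^2\ge\eta/\sqrt n$. Given $(X',Y')$, the phase has second derivative $2s|v_1|^2$ in $u$.

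Van der Corput's lemma [11, Ch. VIII, §1.2] states that $|\int e^{i\varphi}W|\le C\lambda^{-1/2}\|W'\|_{L^1}$ if $|\varphi''|\ge\lambda$ and $W$ vanishes at infinity. Take $W$ to be $h$ times the density of $u$. Then $\|W'\|_{L^1}$ is bounded by a fixed polynomial in $|(X',Y')|$. Taking expectations proves the claim for $|s|\ge1$. For $|s|<1$ it is trivial. ∎

## B Proof of Theorem 4.1

Let $(m_k,S_k)$ be the parameters of $Y^k$. Lemma A.2 and the chain rule give, by induction,
$$m_k=f^k(\mu)+\tfrac12\Delta_\Sigma f^k(\mu)+O_2,\qquad S_k=J_k\Sigma J_k^\top+O_2.\tag{6}$$
Thus $\mathcal E_{\mathbf g}=O_2$. By smoothness, the mean error is $R[\Sigma]+O_3$ for a smooth field $R$.

Put $A_k(x)=Dg^k(f^{k-1}(x))$ and $\bar A_k=\mathbb EDg^k(Y^{k-1})$. Applying (6) to the chain $(g^1,\dots,g^{k-1},Dg^k)$ gives
$$\bar A_k=A_k+\tfrac12\Delta_\Sigma A_k+O_2 .$$
Let $\bar J=\bar A_L\cdots\bar A_1$. We have $Df=A_L\cdots A_1$ and $\mathbb EDf(X)=Df+\frac12\Delta_\Sigma Df+O_2$. By the Leibniz rule, the first-order terms of $\mathbb EDf(X)-\bar J$ are those in which the two derivatives fall on different factors:
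$$\mathbb EDf(X)-\bar J=\sum_{a,b}\Sigma_{ab}\sum_kB_k(\partial_bA_k)(\partial_aJ_{k-1})+O_2=T_\Sigma+O_2.\tag{7}$$

Lemma A.2 also gives
$$S_k=\bar A_kS_{k-1}\bar A_k^\top+\tfrac12\langle D^2g^k(m_{k-1})\rangle_{S_{k-1}}+O_3 .$$
Unroll this recursion and substitute (6) into the quadratic terms. The result is
$$S_L=\bar J\Sigma\bar J^\top+\tfrac12\sum_k\langle H_k\rangle_\Sigma+O_3.\tag{8}$$
Subtracting the formula for $\operatorname{Cov}f(X)$ in Lemma A.2 and using (7) gives (1).

Condition (C1) is the second-order chain rule. If $L=2$, differentiating $H_1=Dg^2(g^1)\,D^2g^1$ gives
$$\partial_wH_1[u,v]=T[u,v;w]+Dg^2\,D^3g^1[u,v,w],$$
which proves (C2).

Inequality (3) is trivial for $L=1$. For $L\ge2$ and a unit vector $v\in\mathbb R^d$, equation (7) gives
$$|\Sigma^{1/2}(\mathbb EDf(X))^\top v|^2\le2\,|\Sigma^{1/2}\bar J^\top v|^2+O_3 .$$
Also $v^\top\langle H\rangle_\Sigma v=\|\Sigma^{1/2}(\sum_iv_iH^i)\Sigma^{1/2}\|^2$. Hence (C1) and Cauchy–Schwarz give $\langle D^2f\rangle_\Sigma\preceq L\sum_k\langle H_k\rangle_\Sigma$. Combining these two bounds with Lemma A.2 and (8) proves (3). ∎

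## C Proof of Theorem 4.2

### C.1 Prescribing the leading term

**Lemma C.1.** *Let $L\ge2$, let $f$ be tame, and let $K\subset\mathbb R^n$ be compact. Any coefficients satisfying (C1) and (C2) agree on $K$ with those of some chain of length $L$ that computes $f$.*

*Proof.* We add chains by running them in parallel and summing their outputs in the last map. The computed function, the $H_k$, $T$ and $R$ are all additive.

Start from $(f,\mathrm{id},\dots,\mathrm{id})$. We add chains of three types, each computing zero. Below, $p$ is a scalar polynomial and $a\in C_c^\infty(\mathbb R^n,\mathbb R^d)$. The function $a$ can be prescribed freely near $K$. Unmentioned maps are identities.

*Type I.* For $k<L$, map $k$ is $x\mapsto(x,p(x))$, and map $L$ is $(x,z)\mapsto a(x)(z-p(x))$. By (2), the only nonzero Hessian parts and the tensor $T$ are
$$H_k=aD^2p,\qquad H_L=-aD^2p,\qquad T[u,v;w]=D^2p[u,v]\,\partial_wa .$$

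*Type II, for $L\ge3$.* The first three maps are
$$x\mapsto(x,p(x)),\qquad(x,z)\mapsto\big(x,\ z-p(x),\ x_j(z-p(x))\big),\qquad(x,r,y)\mapsto a(x)(y-x_jr).$$
Since $g^3\circ g^2\equiv0$, we have $H_1=0$. The map $f^2(x)=(x,0,0)$ is linear, and $g^3$ vanishes on its image. So $H_3=0$, and the third map contributes nothing to $T$. By (C1), $H_2=0$ as well. The second map contributes
$$T[u,v;w]=a\,D^2p[u,v]\,w_j .$$

*Type III.* Take $p=\frac12x^\top Px$. Map $1$ is $x\mapsto(x,p(x))$, and map $L$ is $(x,z)\mapsto a(x)(z-p(x))^2$. The derivative of the last map vanishes identically on the graph of $p$, so all $H_k$ and $T$ vanish. By (5),
$$R[\Sigma]=a\operatorname{tr}(P\Sigma P\Sigma).$$

Suppose $L\ge3$. Hessians of quadratic monomials span the symmetric matrices, so Type I sets $H_1,\dots,H_{L-1}$. Condition (C1) then sets $H_L$. Type II, again with quadratic monomials, sets $T$ without changing any $H_k$.

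Suppose $L=2$, and let $U$ be the symmetric tensor in (C2). A Type I chain has $U=aD^3p$. First use cubic monomials to set $U$ near $K$. Then use quadratic monomials, which leave $U$ unchanged, to set $H_1$ near $K$. This determines $H_2$ and $T$ on $K$.

In both cases, Type III finally sets $R$, because the forms $\operatorname{tr}(P\Sigma P\Sigma)$ span all quadratic forms in $\Sigma$. Indeed, by polarization their span contains $\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$ for all indices. It thus contains the sum of any two of the three pairings of $i,j,k,l$, and hence each pairing separately. ∎

### C.2 Prescribing the rest

In Example 3, let $\hat\mu$ be the lower left $n\times1$ block of $ZZ^\top$. Let $\hat\Sigma$ be its lower right block minus $\hat\mu\hat\mu^\top$. Then $\hat\theta(Z)=(\hat\mu,\hat\Sigma)$ is a polynomial in $Z$.

**Lemma C.2.** *Let $Z=\mathrm N(\psi(X)w_N(X)^\top)$. On compact sets of $\theta$ with $\Sigma\ne0$,*
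$$\mathbb E\|ZZ^\top-\mathbb E\,\psi(X)\psi(X)^\top\|^2\le C\log(2N)/N .$$
*In particular, $\hat\theta(Z)\to\theta$ in probability, uniformly on such sets.*

*Proof.* Matching preserves second moments and $|w_N|=1$, so $\mathbb EZZ^\top=\mathbb E\,\psi\psi^\top$.

Let $z$ be the vector of entries of $Z$, with mean $\bar z$ and second moment matrix $M=\mathbb Ezz^\top$. Each entry of $ZZ^\top$ is $z^\top Qz$ for a symmetric $Q$ of operator norm at most $1$. Since $z$ is Gaussian,
$$\operatorname{Var}(z^\top Qz)=2\operatorname{tr}(QMQM)-2(\bar z^\top Q\bar z)^2\le2\|M\|^2 .$$
By the product-to-sum formulas and Lemma A.4, an entry of $M$ with frequencies $j,k$ has magnitude at most $CN^{-1}(1+|j-k|)^{-1/2}$. Summing squares proves the bound. ∎

**Lemma C.3.** *Let $\mathbf g$ be a chain of length $L\ge2$. Let $\Psi$ be a target with $\Psi-\mathcal M_{\mathbf g}=o(\|\Sigma\|^2)$ uniformly on $\Theta$. For every $\delta>0$, some chain $\tilde{\mathbf g}$ of length $L$ computes the same function and satisfies $\|\mathcal M_{\tilde{\mathbf g}}-\Psi\|\le\delta\|\Sigma\|^2$ on $\Theta$.*

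*Proof.* Write $\Psi=(m,S)$ and $\mathcal M_{\mathbf g}=(m_0,S_0)$, and assume $\delta\le1$. Choose $0<\eta\le1$ so that $\|\Psi-\mathcal M_{\mathbf g}\|\le\delta\|\Sigma\|^2$ whenever $\|\Sigma\|\le2\eta$.

*Interpolation.* By Stone–Weierstrass, there are smooth compactly supported functions $a(\theta)$ and $B(\theta)$, defined for all $\mu$ and all symmetric $\Sigma$, such that $\|(a,BB^\top)-\Psi\|\le\delta\eta^2$ on $\Theta$. Choose a smooth $\alpha(\Sigma)\in[0,\pi/2]$ that equals $0$ for $\|\Sigma\|\le\eta$ and $\pi/2$ for $\|\Sigma\|\ge2\eta$. For $y,\zeta\in\mathbb R^d$, define
$$\Lambda(\theta,y,\zeta)=(1-\cos\alpha)\,(a(\theta)-y)+(\sin\alpha)\,B(\theta)\zeta .$$
Suppose $y$ has moments $(m_0,S_0)$, and $\zeta$ is standard Gaussian and uncorrelated with $y$. Then $y+\Lambda$ has moments
$$\Psi_*=\big(m_0\cos\alpha+a(1-\cos\alpha),\ \ S_0\cos^2\alpha+BB^\top\sin^2\alpha\big).$$
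Both components are convex combinations. Considering the three ranges of $\|\Sigma\|$ gives $\|\Psi_*-\Psi\|\le2\delta\|\Sigma\|^2$ on $\Theta$.

*Construction.* Carry $x$ through the first $L-1$ maps. In map $L-1$, append
$$z=|x|^2,\qquad Z=\psi(x)w_N(x)^\top,\qquad\zeta=\big(\sqrt2\cos(jN|x|^2)\big)_{j=1}^d .$$
Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Let $y$ denote $g^L$ applied to the old coordinates. The new last map is
$$F=y+\gamma(G/\tau)\,\Lambda(\hat\theta(Z),y,\zeta),\qquad G=z-|x|^2 .\tag{9}$$
This map is tame. On true inputs $G=0$, so the computed function is unchanged.

*Estimates.* From now on, the input of the last map has its matched Gaussian law. Equation (5) with $P=2I$ gives
$$\mathbb P(|G|\le2\tau)\le2\tau/\|\Sigma\|,\qquad\mathbb EG^{16}\le C\|\Sigma\|^{16}.\tag{10}$$
These are the only properties of the law of $G$ that we use.

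The variable $y$ has moments $(m_0,S_0)$. Both $y$ and $\zeta$ have fourth moments bounded uniformly in $\theta\in\Theta$ and $N$. Decompose $F=F_*+E_1+E_2$, where
$$\begin{aligned}F_*&=y+\Lambda(\theta,y,\zeta),\\ E_1&=(\gamma(G/\tau)-1)\,\Lambda(\theta,y,\zeta),\\ E_2&=\gamma(G/\tau)\,\big(\Lambda(\hat\theta,y,\zeta)-\Lambda(\theta,y,\zeta)\big).\end{aligned}$$

The term $E_1$ vanishes if $\|\Sigma\|\le\eta$. Otherwise, Hölder's inequality and (10) give $\|E_1\|_{L^2}\le C(\tau/\eta)^{1/4}$. Fix $\tau$ so small that $\|E_1\|_{L^2}\le\delta\|\Sigma\|^2$ on $\Theta$ for every $N$.

For $E_2$, the Hölder and Markov inequalities give, for every $N$,
$$\|E_2\|_{L^2}\le C\,\mathbb P(|G|>\tau)^{1/4}\le C_\tau\|\Sigma\|^4 .$$
This is at most $\delta\|\Sigma\|^2$ when $\|\Sigma\|\le\eta'$, for some $\eta'>0$ independent of $N$. For $\|\Sigma\|\ge\eta'$, use instead
$$|E_2|\le C\min(1,\|\hat\theta-\theta\|)\,(1+|y|+|\zeta|).$$
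By Lemma C.2, the right side tends to zero in $L^2$, uniformly. Thus $\|E_2\|_{L^2}\le\delta\|\Sigma\|^2$ throughout $\Theta$ for large $N$.

If $\|\Sigma\|\le\eta$, then $F_*=y$ has moments exactly $\Psi_*$. For $\|\Sigma\|\ge\eta$, Lemma A.4 gives $\mathbb E\zeta\to0$ and $\mathbb E\zeta\zeta^\top\to I$ uniformly. Stein's identity gives
$$\operatorname{Cov}(y,\zeta)=\mathbb EDg^L(Y^{L-1})\ \operatorname{Cov}\big(g^{L-1}(Y^{L-2}),\zeta(X)\big),$$
where $X$ is the carried input, jointly Gaussian with $Y^{L-2}$. This also tends to zero uniformly, by Lemma A.4. Hence, for large $N$, the moments of $F_*$ are within $\delta\|\Sigma\|^2$ of $\Psi_*$ on $\Theta$.

Finally, the second moments of $F_*$ are bounded independently of $\delta$ and $N$. Adding $E_1+E_2$ therefore changes its mean and covariance by at most $C_0\delta\|\Sigma\|^2$, with $C_0$ independent of $\delta$. Rescaling $\delta$ completes the proof. ∎

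### C.3 Passing to networks

Let $(f,\Psi)$ be $L$-admissible. Lemma C.1 and Theorem 4.1 give a chain that computes $f$ and whose matched moments are $\Psi+o(\|\Sigma\|^2)$. Lemma C.3 then gives a chain $\tilde{\mathbf g}$ that computes $f$ and satisfies $\|\mathcal M_{\tilde{\mathbf g}}-\Psi\|\le\delta\|\Sigma\|^2$.

Approximate each of its maps in $C^4_{\rm pol}$ by Lemma A.3. This gives feedforward networks $\mathbf g_\nu$ with $L$ hidden layers and $f_\nu\to f$ in $C^4_{\rm pol}$. By Lemma A.1, $\mathcal E_{\mathbf g_\nu}\to\mathcal E_{\tilde{\mathbf g}}$ in $C^2$ on compact sets. By (6), both errors and their first derivatives vanish at $\Sigma=0$. Taylor's formula along the segment from $(\mu,0)$ to $(\mu,\Sigma)$ gives
$$\|\mathcal E_{\mathbf g_\nu}-\mathcal E_{\tilde{\mathbf g}}\|\le\delta\|\Sigma\|^2\quad\text{on $\Theta$, for large }\nu.\tag{11}$$

To let $\delta\to0$, we need the polynomial bound on $f_\nu$ to be independent of $\delta$. We arrange this by choosing the approximants in two steps.

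First, fix a smooth $s:\mathbb R^n\to\mathbb R^n$ that is $4$-periodic in each coordinate, equals the identity on the unit ball, and satisfies $|s(x)|\le|x|$. Precompose the first map of $\tilde{\mathbf g}$ with $s_\rho(x)=\rho\,s(x/\rho)$. As $\rho\to\infty$, the modified map converges in $C^4_{\rm pol}$, so the argument for (11) applies to the modified chain. The functions $f\circ s_\rho$, for $\rho\ge1$, have a common polynomial bound through order four that depends only on $f$ and $s$.

Second, fix a large $\rho$. The first map is now periodic, so the proof of Lemma A.3 applies to it with $q=1$. In fact, its approximants can be chosen bounded in $C^4(\mathbb R^n)$: fix a Fourier sum, cut off its finitely many sinusoids at growing radii, and approximate the cutoffs uniformly. Let $h$ be the composite of the remaining maps. The functions obtained by applying $h$ to these approximants are then bounded in $C^4(\mathbb R^n)$ and converge locally. They therefore converge in the weighted norm with $q=1$. Taking the Fourier sum accurate enough, we obtain a bounded first layer with bounded derivatives for which the composite is within $\delta$ of $f\circ s_\rho$ in that norm.

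All later maps now receive true inputs from a compact set. Approximating them changes the composite by an arbitrarily small amount in $C^4(\mathbb R^n)$. Each of these approximations can be made accurate enough for the argument for (11) to apply. The resulting functions have a common polynomial bound, and letting $\delta\to0$ and $\rho\to\infty$ proves Theorem 4.2. ∎

## D Exact implementations

### D.1 Proof of Theorem 4.3

Pad the given network with identity maps to length $L+1$. This does not change $T$. Carry $x$ alongside it. For $k<L$ and $p=\frac12x^\top Px$, form a ghost $G_{k,p}$ by computing $z=p(x)$ in map $k$ and $z-p(x)$ in map $L$. By (5), its matched law is $\mathcal N(0,\operatorname{tr}(P\Sigma P\Sigma))$, independent of the carried $X$.

Consider adding one of the following terms in map $L+1$.

- The term $a(x)G_{k,p}$ adds $aD^2p$ to $H_k$ and subtracts it from $H_L$.
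- The term $a(x)G_{1,p}^2$ changes no $H_k$ and adds $a\operatorname{tr}(P\Sigma P\Sigma)$ to $R$.

Neither term changes $T$ or $H_{L+1}=0$. To see this, note that map $L$ of the added branch is affine in $z$ with a constant coefficient. After that map, the true state $(x,0)$ is linear in $x$, and the added term vanishes on it.

As in Lemma C.1, finitely many such terms give the desired $H_1,\dots,H_L$ and $R$. Now apply the construction of Lemma C.3 to this chain of length $L+1$, using as the gate in (9) the ghost $G_{1,p}$ with $p=|x|^2$. Its matched law is $\mathcal N(0,4\|\Sigma\|^2)$, so (10) holds. We obtain a chain whose matched moments are within $\delta\|\Sigma\|^2$ of $\Psi$. Its last map has the form
$$y_0+\Xi(v,\mathbf G),\qquad\Xi(v,0)=0,$$
where $y_0$ is the original network's output, $\mathbf G$ lists the ghosts, and $v$ lists all other coordinates.

Convert this chain into networks by Lemma A.3, as follows.

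1. Keep the original layers and all carried coordinates exact, using skip connections.
2. In each ghost, replace both copies of $p$ by the same approximant.
3. Approximate the features $Z$ and $\zeta$.
4. Replace $\Xi$ by $\Xi_\nu(v,\mathbf G)-\Xi_\nu(v,0)$, where $\Xi_\nu\to\Xi$.

On true inputs every ghost remains exactly zero, so each resulting network equals $f$. Each map converges in $C^4_{\rm pol}$, so (11) applies. Letting $\delta\to0$ completes the proof. ∎

### D.2 Proof of Theorem 4.4

We use Borel's theorem in the following form [12, Theorem 1.51].

> If $h_0,\dots,h_N$ are entire functions on $\mathbb C$, no difference $h_j-h_k$ with $j\ne k$ is constant, and $\sum_jp_je^{h_j}\equiv0$ for polynomials $p_j$, then every $p_j$ is zero.

For a scalar network $u$, let $T(u)$ denote its tensor (2). This tensor is additive under parallel sums, scales with the readout, and is unchanged by padding. It therefore suffices to show that a scalar sine network computing a constant has $T=0$. We induct on the number of hidden layers. The claim is clear for affine maps.

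By (2), the tensors $T^k$ of the truncated chains satisfy
$$T^k[u,v;w]=Dg^k\,T^{k-1}[u,v;w]+D^2g^k\big[D^2f^{k-1}[u,v],\,J_{k-1}w\big].$$
A neuron with pre-activation $u$ thus contributes $(\cos u)\,T(u)-(\sin u)\,D^2u\otimes Du$, and skip connections act linearly. Unroll the skip connections and write each sine as two exponentials. This gives
$$f=\ell+\sum_jc_je^{iu_j},\qquad T(f)=\sum_jc_je^{iu_j}\big(iT(u_j)-D^2u_j\otimes Du_j\big).\tag{12}$$
Here $\ell$ is affine, $c_j\in\mathbb C$, and the $u_j$ are scalar sine networks with fewer hidden layers.

Group the indices into classes, with $j\sim k$ when $u_j-u_k$ is a constant function. By the induction hypothesis, $T(u_j)=T(u_k)$ whenever $j\sim k$. The parenthesis in (12) is therefore the same throughout each class. For the class of constant functions, it is zero.

In each nonconstant class $\kappa$, choose a representative $u_\kappa$ and write $\sum_{j\in\kappa}c_je^{iu_j}=C_\kappa e^{iu_\kappa}$. If $f$ is constant, then
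$$\ell_0+\sum_\kappa C_\kappa e^{iu_\kappa}\equiv0$$
for an affine function $\ell_0$.

The functions $u_\kappa$ and their pairwise differences form a finite set of nonconstant real-analytic functions. They all remain nonconstant on some line, because the nonzero analytic functions $(x,v)\mapsto Du(x)v$ are simultaneously nonzero somewhere. On that line they extend to entire functions of the line parameter. Borel's theorem, with $h_0=0$, gives $C_\kappa=0$ for every $\kappa$. Every class thus contributes zero to $T(f)$ in (12). ∎

## E Proof of Corollary 5.1

Put $H=D^2f$. Let $r(\mu)$ and $s(\mu)$ be the coefficients of $t^2$ in $m-m_f$ and $S-S_f$. At a critical point, Lemma A.2 gives $S_f=\frac12\|H\|^2t^2+O(t^3)$. Given (a), condition (b) is therefore equivalent to
$$s\ge-\tfrac12(1-1/L)\|H\|^2\quad\text{at each critical point in }K.\tag{13}$$

*Necessity.* Condition (a) follows from Theorem 4.1 and Definition 2.2. The variance coefficients $s_\nu$ of the attaining networks converge uniformly to $s$ on $K$. Each nondegenerate interior critical point of $f$ is a limit of critical points $\mu_\nu$ of $f_\nu$. At $\mu_\nu$, the terms of (1) containing $T$ vanish. Thus (C1) and Cauchy–Schwarz give (13) for $s_\nu$ and $D^2f_\nu$ at $\mu_\nu$. Pass to the limit.

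*Sufficiency.* Take $R[\Sigma]=r\,(\operatorname{tr}\Sigma/n)^2$. Take the $H_k$ from (4), now with a smooth function $\beta(\mu)$. Define
$$s_1=\tfrac12\sum_k\|H_k\|^2-\tfrac12\|H\|^2-s=n\beta^2-\tfrac12(1-1/L)\|H\|^2-s .$$
By (13), we can choose $\beta$ so that $s_1$ vanishes at the finitely many critical points in $K$.

Near each critical point, the components of $\nabla f$ are local coordinates. Hadamard's lemma then gives $s_1=2\nabla f\cdot q$ there, for a smooth vector field $q$. Away from critical points, take $q=s_1\nabla f/(2|\nabla f|^2)$. A partition of unity gives a smooth $q$ with $s_1=2\nabla f\cdot q$ near $K$.

For a smooth vector field $b$, set
$$T[u,v;w]=\partial_wH_1[u,v]+(b\cdot u)(v\cdot w)+(b\cdot v)(u\cdot w)+(b\cdot w)(u\cdot v).$$
Condition (C2) holds. The last three terms add $(n+2)b^\top$ to $T_I$, so we can choose $b$ with $T_I=q^\top$. Then (1) gives $\mathcal Q(\mu,tI)=(rt^2,st^2)$ on $K$. The pair is $L$-admissible, and Theorem 4.2 applies. ∎
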